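# Clustering for Faster Simplex Pivots without a Network

Claude

*Autonomous unpublished manuscript*

We show that clustering can speed up simplex pivots even when there is no spanning tree to cluster. Consider a linear program with $n$ equations and $m$ variables, none of whose tableaux has more than a constant number of distinct entries. This includes every program whose matrix is integral with bounded subdeterminants. Let $r=\min(n,m-n)$. Given an initial tableau, and after a one-time cost of $\tilde O(mr)$, we select and perform pivots by Dantzig's rule, the dual simplex method, or the shadow vertex rule in expected amortized time $\tilde O(r)$. For $m=\Omega(n^2)$, this matches the $O(\sqrt m)$ bound known for networks, up to logarithmic factors. For networks of any density, we also perform the first $K$ shadow vertex pivots in deterministic time $O((m+K\sqrt m)\log^2 m)$.

Keywords: simplex method; pivot rules; bounded subdeterminants; parametric flow

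## 1. INTRODUCTION

Eppstein [11] showed that a network simplex pivot can be selected by Dantzig's rule, and then performed, in $O(\sqrt m)$ time. In a dense network with $n$ vertices, this means that finding the best of about $n^2$ arcs costs no more than writing down the flows on the tree arcs. His method uses Frederickson's clustering of a spanning tree [12], and so appears to be a fact about graphs.

We ask whether it is instead a consequence of something much weaker: a network tableau has only three distinct entries. Can every linear program whose tableaux have few distinct entries be priced in about the time needed to write down its basic solution?

We show that it can. In place of subtrees, we cluster the columns of the tableau according to how long ago they last differed in a pivot row. The algorithm uses no decomposition of the matrix. It is correct for every linear program, and the assumption on the entries enters only in the time analysis.

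### 1.1. Simplex Methods

We minimize $c\cdot x$ subject to $Ax=b$ and $l\le x\le u$, where $A$ is an $n\times m$ matrix of rank $n<m$. A *basis* is a partition $(B,L,U)$ of the variables with $A_B$ invertible. Variables in $L$ and $U$ sit at their lower and upper bounds. The *tableau* is $M=A_B^{-1}A$, and the reduced costs are $\bar c=c-c_BM$. The *margin* of a nonbasic variable $j$ is $\bar c_j$ if $j\in L$ and $-\bar c_j$ if $j\in U$.

*Dantzig's rule* selects the variable $q$ with the most negative margin and moves it until some variable reaches a bound. If that variable is $q$, it changes sides. If it is the basic variable of row $p$, we pivot on $M_{pq}$, which adds a multiple of row $p$ to each row of $M$ and to $\bar c$. Both outcomes count as pivots.

The *dual simplex method* keeps all margins nonnegative. It takes the row $p$ whose basic variable is furthest outside its bounds. Among the variables $j$ whose movement would reduce this violation, it brings in one minimizing $|\bar c_j/M_{pj}|$.

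The *shadow vertex rule* [13] maintains an optimal basis for the costs $c+\lambda c'$ as $\lambda$ increases. It pivots whenever a margin is about to become negative, preferring the most negative slope. It is the standard method for parametric programs, and underlies polynomial pivot bounds for programs with bounded subdeterminants [9].

We break remaining ties by smallest index and count arithmetic operations at unit cost. The initial tableau, solution, and reduced costs are assumed given. The notation $\tilde O$ hides powers of $\log m$. Our bounds apply to the first $K$ pivots for every $K$; we do not bound the number of pivots.

### 1.2. New Results

Let $r=\min(n,m-n)$. For each of the three methods, we perform $K$ pivots in expected time $\tilde O(mr+Khr)$, where $h$ is a parameter of $A$ with the following bounds:

- If $A$ is *$\Delta$-modular*, meaning integral with all $n\times n$ subdeterminants at most $\Delta$ in absolute value, then $h\le3\Delta^2$.
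- If no tableau has more than $s$ distinct entries, then $h$ is bounded by a function of $s$.

The second case includes fractional matching and vertex cover in arbitrary graphs. Their tableau entries lie in $\{0,\pm\frac12,\pm1,\pm2\}$ [3], although their subdeterminants can be exponential.

Updating the whole tableau takes $O(nm)$ time per pivot. Van den Brand [6] obtained $O(m^{1.529})$ for general programs by fast matrix multiplication. Anand, van den Brand, and McCarty [2] compress matrices of bounded VC-dimension so as to multiply them quickly by vectors. Their updates insert or delete one row or column, whereas a pivot may change every column, and computing all reduced costs takes $\Omega(m)$ time in any case. We know of no published bound sublinear in $m$ for either class above. Ours is polynomially sublinear when $h$ is fixed and $r\le m^{1-\varepsilon}$. When $r=\Theta(m)$, it is only nearly linear.

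Eppstein does not treat the shadow vertex rule. For networks, we implement it in amortized time $O(\sqrt m\log^2m)$, which also applies to parametric shortest paths with arbitrary linear arc lengths. The closest earlier results that we know are those of Young, Tarjan, and Orlin [19], for shortest paths with slopes $0$ and $-1$, and of Agarwal et al. [1], who use clustering for parametric minimum spanning trees.

Several of our ingredients are borrowed. Storing a matrix as differences along a spanning tree is due to Björklund and Lingas [5], and is related in [2] to trees of low crossing number [7]. Grouping sequences by their most recent agreement is the idea of Durbin's positional Burrows–Wheeler transform [10]. We choose representatives by a random order, as in Cohen [8]. Our count of tree changes is modeled on the trie arguments used by Kempa and Kociumaka [16] to count runs in the Burrows–Wheeler transform. The new point is that these ideas yield a difference tree that can be maintained under pivoting.

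## 2. CLUSTERING

In a network, deleting $k$ tree arcs leaves $k+1$ subtrees, and so $O(k^2)$ kinds of nontree arc. Heller [15] proved the corresponding bound for totally unimodular matrices. It is the only property that we need.

**Definition 1.** *A matrix is $h$-quadratic if any $k\ge1$ rows of any of its tableaux form a submatrix with at most $hk^2$ distinct columns.*

Let $A^*$ be an $(m-n)\times m$ matrix whose rows span the kernel of $A$. If $[\,I\mid R\,]$ is a tableau of $A$, then $[\,-R^{\mathsf T}\mid I\,]$ is a tableau of $A^*$, and all tableaux of $A^*$ arise in this way.

**Lemma 1.** *If $A$ is $\Delta$-modular, then $A$ and $A^*$ are $3\Delta^2$-quadratic. If no tableau of $A$ has more than $s$ distinct entries, then $A$ and $A^*$ are $h$-quadratic for some $h$ depending only on $s$.*

**Proof.** In the first case, let $D=|\det A_B|$. Every subdeterminant of either tableau has the form $i/D$ for an integer $i$ with $|i|\le\Delta$. Take $k$ rows; they have rank $k$. The lattice generated by their columns has determinant equal to the greatest common divisor of their $k\times k$ subdeterminants, which is at least $1/D$. Written in a basis of this lattice, the columns therefore form a $\Delta$-modular matrix. By Lee et al. [17, Theorem 2], such a matrix has at most $\Delta^2(k^2+k)/2$ nonzero columns that are distinct up to sign.$^1$ Hence it has at most $\Delta^2(k^2+k)+1\le3\Delta^2k^2$ distinct columns.

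For the second case, we use the growth rate theorem of Geelen, Kung, and Whittle [14]. It states that if a minor-closed class of matroids omits some line $U_{2,\ell}$, and omits some $GF(q)$-representable matroid for every prime power $q$, then its simple members of rank $k$ have $O(k^2)$ elements.

Every rank-two minor of the column matroid of $A$ is represented within two rows of some tableau, so none is $U_{2,s^2+1}$. The real-representable matroids without this minor form a minor-closed class. This class contains no finite projective plane, by the Sylvester–Gallai theorem. Any $k$ rows of a tableau represent a member of the class, so their nonzero columns lie in $O_s(k^2)$ parallel classes. Each parallel class contains at most $s$ distinct vectors, since such a vector is determined by its first nonzero entry. The same argument applies to $A^*$ with $s+2$ in place of $s$. ∎

Our algorithm proceeds in *steps*. Step $t$ reads a row of the current tableau, and may then pivot in that row. Before each step requested by the user, we insert a step that reads a uniformly random row and does not pivot. The user's requests will be independent of our random choices, so we regard them as fixed.

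Let $v_t(j)$ be the entry read in column $j$ at step $t$. Let $v_0(j)$ be a dummy symbol, different for each column. *Time $t$* means the end of step $t$.

**Definition 2.** *At time $t$, the age of a pair of distinct columns $i,j$ is $t-\tau$, where $\tau\le t$ is the last step with $v_\tau(i)\ne v_\tau(j)$. The cluster $S_a(j)$ consists of $j$ and the columns whose age with $j$ is at least $a$.*

For each $a$, the clusters partition the columns, and these partitions become finer as $a$ grows. We fix a uniformly random order on the columns, to which the words *first* and *earlier* will refer.

**Definition 3.** *The history tree is rooted at the first column. The parent of any other column $j$ is the first column of the smallest cluster that contains $j$ and in which $j$ is not first. A link joins a column to its parent, and its age is the age of that pair.*

Equivalently, the parent of $j$ is the earlier column having the largest age with $j$, with ties going to the earliest.

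**Lemma 2.** *The history tree has the following properties:*

1. *The ancestors of $j$, including $j$, are exactly the first columns of the clusters containing $j$.*
2. *The age of a pair is the smallest age of a link on the path joining it.*
3. *If a column and its parent agree in the row read at a step, the parent does not change.*

**Proof.** List the clusters containing $j$ from smallest to largest. Whenever the first column changes from $i$ to $i'$, we have reached the smallest cluster containing $i$ in which $i$ is not first. Thus $i'$ is the parent of $i$, proving (1).

If $i,j$ have age $a$, then by (1) the path between them stays in $S_a(j)$, so its links have age at least $a$. They cannot all have larger age, since then $i\in S_{a+1}(j)$. This proves (2).

At each step, every age either increases by one or drops to zero. A parent whose age increases therefore remains the best choice, proving (3). ∎

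We will twice use a standard fact. Given a chain of nested sets of columns, independent of the random order, count the columns that are first in at least one of the sets. This count is at most the number of left-to-right minima of a random permutation of $m$ items. That number is a sum of independent indicators with mean at most $1+\ln m$, so it is $O(\log m)$ with probability $1-m^{-\gamma}$ for any constant $\gamma$.

**Lemma 3.** *For any constant $\gamma$ and any time $t$, the following hold with probability at least $1-m^{-\gamma}$. The history tree has depth $O(\log m)$, and every pair of columns of age $a$ differs in $O(n\log m/(a+1))$ rows of the tableau.*

**Proof.** The clusters are independent of the random order, so the depth bound follows from Lemma 2(1) and the fact above.

The tableau at time $t$ does not depend on our random choices. Suppose that columns $i,j$ differ in a set $P$ of $d\ge1$ rows. A pivot in a row where they agree leaves their difference unchanged. So if their age is at least $a$, their difference was the same throughout the last $a$ steps, and none of these steps read a row of $P$. At least $\lfloor a/2\rfloor$ of these steps were random, so this has probability at most $(1-d/n)^{\lfloor a/2\rfloor}$. Take $a=2\lceil(\gamma+3)(n/d)\ln m\rceil$ and sum over all pairs. ∎

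We call a time *good* if the conclusions of Lemma 3 hold. At good times, old links have sparse differences and so are cheap to create. The next lemma will show that young links are created rarely.

**Lemma 4.** *Fix the rows read and integers $t_0\ge0$ and $k\ge1$. Let the type of column $j$ be its sequence of symbols $v_\tau(j)$ for $t_0-2k<\tau\le t_0+k$, omitting those that are undefined, and let $N$ be the number of types. The expected number of pairs that form a link of age in $[k,2k)$ at some time in $(t_0,t_0+k]$ is $O(N\log^2m)$.*

**Proof.** Put the types in a trie according to their symbols $v_{t_0},v_{t_0-1},\dots$, read backward. At each node, call one child with the most types *heavy* and the others *light*. Each type passes through at most $\log_2N$ light nodes.

For a trie node $w$ and a type $f$, let $X(w,f,t)$ be the set of columns that pass through $w$ and agree with $f$ in steps $t_0+1,\dots,t$. For fixed $w$ and $f$, these sets shrink as $t$ grows, and they are independent of the random order.

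Suppose that at time $t\in(t_0,t_0+k]$ column $j$ has parent $i$, with age $a\in[k,2k)$. Their last disagreement was at step $t-a\in(t_0-2k,t_0]$. They therefore separate at a trie node $w$, with $j$ entering a child $y$ and $i$ entering another child $y'$. If $f$ is the type of either column, then
$$S_a(j)=X(w,f,t),\qquad S_{a+1}(j)=X(y,f,t).$$
Column $i$ is first in the former set, and $j$ is first in the latter. In particular, each is the first column of its own type.

If $y$ is light, charge the pair to $(f,y)$, where $f$ is the type of $j$. The charge determines $j$, and $i$ is first in one of the nested sets $X(w,f,\cdot)$.

If $y$ is heavy, then $y'$ is light. Charge the pair to $(f,y')$, where $f$ is the type of $i$. The charge determines $i$ and $y$, and $j$ is first in one of the nested sets $X(y,f,\cdot)$.

At most $N\log_2N$ objects can be charged, and each receives at most $1+\ln m$ charges of each kind in expectation. ∎

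## 3. DANTZIG'S RULE

We now build a data structure on the history tree. It maintains a tableau $M$, a row vector $z$, and an interval $[\alpha_j,\beta_j]$, possibly unbounded, for each column. We call $z_j-\alpha_j$ and $\beta_j-z_j$ the *lower* and *upper margins* of column $j$. The operations are:

1. Return a given column of $M$ and its entry in $z$.
2. Change an interval.
3. Return the smallest margin and its column.
4. Read a given row $p$: for each value occurring in it, return the smallest lower and upper margins among the columns having that value.
5. At most once after each read, add a multiple of row $p$ to $z$, and optionally pivot on a nonzero entry of row $p$.

We store the root's column and its entry of $z$ explicitly. Each link stores the difference between its two columns as a sparse vector, the difference between their entries of $z$, and the step at which they last disagreed. Each row keeps a list of the links whose difference is nonzero in that row.

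Margins are kept in a *tournament*. This is a rooted tree with at most four children per node, a number at each leaf, and an offset on each edge. The value of a leaf at an ancestor is its number plus the offsets between them. Each node stores its *winner*, the leaf below it of smallest value. An *edit of size $e$* replaces at most $e$ nodes, closed under taking ancestors, by at most $e$ new ones, and reattaches the remaining subtrees unchanged. The new winners are found in $O(e)$ time.

For the lower margins, give each column $j$ a balanced binary tree joining a leaf with number $-\alpha_j$ to the trees of the children of $j$. The tree of child $i$ is attached with offset $z_i-z_j$. A final offset adds the root's entry of $z$. Upper margins are treated symmetrically, and the two tournaments are joined under one node. At good times the height is $O(\log^2m)$, and changing a link or an interval is an edit of size $O(\log^2m)$.

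**Theorem 1.** *Given a tableau of an $h$-quadratic $n\times m$ matrix, we can perform any $K$ of these operations in expected total time $O(mn\log^6m+Khn\log^5m)$. The answers are always correct, and each operation may depend on earlier answers.*

**Proof.** Ties between margins are broken by index, so the answers do not depend on our random choices. This justifies regarding the requests as fixed.

The initial tree is a star and takes $O(mn)$ time to build. Each operation below takes $O(m^4)$ time in the worst case. By Lemma 3 with $\gamma=4$, times that are not good therefore contribute $O(K)$ to the expectation, and we may ignore them.

Operation 1 sums the differences along a path from the root, in $O(n\log m)$ time. Operations 2 and 3 use the tournament.

*Finding new parents.* Consider a step that reads row $p$, and write $v(j)=M_{pj}$. The list for row $p$ gives the set $C$ of columns that disagree with their parents. By Lemma 2(3), only these need new links. Let $C^+$ consist of $C$ and all its ancestors, and compute $v$ on $C^+$ from the root down.

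We claim that the new parent $i$ of each $j\in C$ lies in $C^+$. If no earlier column has the value $v(j)$, then $i$ is the root. Otherwise, $i$ is the first column with value $v(j)$ in some old cluster $S$ containing $j$. If $i$ is first in all of $S$, it is an old ancestor of $j$. If not, its old parent is an earlier column of $S$, which must have a different value, and so $i\in C$. This proves the claim.

To find the new parents, add the old links of $C^+$ in order of decreasing age, treating equal ages as one batch. After the batch for age $a$, the components are the intersections of $C^+$ with the old clusters $S_a$, by Lemma 2(2). Each component keeps a search tree that stores, for each value of $v$, its first column with that value. We merge smaller components into larger ones.

When a column of $C$ is displaced from its search tree, its new parent is the column stored for its value at the end of that batch, and its new age is $a+1$. Columns of $C$ that are never displaced become children of the root, with age zero. All this takes $O(|C^+|\log^2m)=O(|C|\log^3m)$ time.

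*Relinking.* We compute the differences for each new link by summing along the path between its ends in the old tree. If the new link has age $a$, every link on that path had age at least $a-1$. By Lemma 3, the sum takes $O(n\log^2m/(a+1)+\log m)$ time. We then remove all the old links of $C$ and insert the new ones, updating the row lists and the tournament. The cost of discarding a vector is charged to its computation. Thus a new link of age $a$ costs
$$O\!\left(\frac{n\log^2m}{a+1}+\log^3m\right).\tag{1}$$

*Reporting and pivoting.* Row $p$ has at most $h$ distinct values. By Lemma 2(2), cutting the links of age zero leaves one component for each value. There are therefore fewer than $h$ such links, and all are incident to the root. We answer Operation 4 by cutting and restoring them, in $O(h\log^2m)$ time.

Every other link now has a zero in row $p$, so Operation 5 leaves its differences unchanged. We fetch the pivot column and update only the root and the links of age zero, in $O(n\log m+hn+h\log^2m)$ time.

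*Counting links.* Let $T\le2K$ be the number of steps, and put $\mu=\min(m,hn^2)$. Consider any $3k$ consecutive steps, and let $P$ be the set of rows that they read. Their pivots add only multiples of rows in $P$. So columns that agree on $P$ at the start agree in all these steps, and the steps produce at most $\min(9hk^2,\mu)$ distinct sequences.

For each power of two $k\le T$, divide the steps into at most $2T/k$ windows of length $k$, and apply Lemma 4 to each. In the first two windows we use $N\le m$. The others do not involve the dummy symbols, so $N\le\min(9hk^2,\mu)$. A link is destroyed only when its age drops to zero, so no pair is linked twice in one window with age at least $k$. The expected number of links created with age in $[k,2k)$ is therefore
$$O\big((m+T\min(hk,\mu/k))\log^2m\big).\tag{2}$$

Multiplying (2) by the first term of (1) and summing over $k$ gives $O(mn\log^4m+Thn\log^5m)$.

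For the second term of (1), we sum (2) itself. When $k\ge m$, we bound its term $m$ by $Tm/k$. The result is
$$O\big(m\log^3m+T\sqrt{h\mu}\,\log^2m\big)\tag{3}$$
links.$^2$ Since $\sqrt{h\mu}\le hn$, these contribute $O(m\log^6m+Thn\log^5m)$. The fewer than $h$ links of age zero created at each step also fit within the stated bound. ∎

**Theorem 2.** *If $A$ is $h$-quadratic, we can select and perform the first $K$ pivots of Dantzig's rule from a given feasible tableau in expected time $O(mn\log^6m+Khn\log^5m)$.*

**Proof.** Take $z=\bar c$. Use the interval $[0,\infty)$ for variables in $L$, $(-\infty,0]$ for those in $U$, and $(-\infty,\infty)$ for those in $B$. Keep $x$ explicitly.

Operation 3 selects the entering variable or shows that the basis is optimal. Operation 1 returns its column, from which we perform the ratio test and update $x$ in $O(n)$ time. If a basic variable leaves, we read its row and pivot. Finally, we change at most two intervals. ∎

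## 4. DUAL SIMPLEX

The dual ratio test compares all nonbasic variables. Among variables with the same entry in the pivot row, however, the ratio is proportional to the margin. Operation 4 therefore reduces the test to a few candidates. By exchanging the roles of rows and columns, we can also make the time depend on the shorter side of the tableau.

**Theorem 3.** *Suppose that $A$ and $A^*$ are $h$-quadratic, and let $r=\min(n,m-n)$. From a given primal or dual feasible tableau, respectively, we can select and perform the first $K$ pivots of Dantzig's rule or of the dual simplex method in expected time $O(mr\log^6m+Khr\log^5m)$.*

**Proof.** First let $r=n$. Dantzig's rule is covered by Theorem 2, and we use the same structure for the dual method. Scan the basic variables to find the leaving row $p$, and read that row. Whether a variable may enter depends only on the sign of its entry and on whether it lies in $L$ or $U$. The entering variable is therefore among the at most $2h$ columns reported. We fetch its column, update $x$, and pivot.

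Now let $r=m-n$. Apply Theorem 1 to $A^*$, with $z=x$. Give each $j\in B$ the interval $[l_j,u_j]$, and every other variable the interval $(-\infty,\infty)$. Keep the $r$ nonbasic reduced costs explicitly. The row of this tableau belonging to a nonbasic variable $q$ is the direction in which $x$ moves as $x_q$ increases. The column belonging to a basic variable is, up to sign, the nonbasic part of that variable's row in $M$.

For Dantzig's rule, we scan the reduced costs to find $q$ and read its row. The ratio test compares the at most $2h$ reported margins, each divided by the absolute value of its entry when that entry has the blocking sign, with $u_q-l_q$. For the dual method, Operation 3 finds the leaving variable. We fetch its column, scan it to find $q$, and read the row of $q$.

In both cases, Operation 5 moves $x$ and exchanges the variables. The column of the leaving variable, fetched before the exchange, updates the reduced costs in $O(r)$ time. If $q$ merely changes sides, we move $x$ without an exchange. ∎

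## 5. SHADOW VERTEX RULE

Under the shadow vertex rule, margins are linear functions of $\lambda$, and we need the first one to cross zero. Which column of a cluster does so depends on data outside the cluster. Eppstein meets a similar difficulty with the greedy rule, and resolves it with convex hulls in $\tilde O(m^{2/3})$ time per pivot. Here we can do better because $\lambda$ only increases. We keep the smallest margin at the current $\lambda$ and repair the tournament as $\lambda$ grows, as in the kinetic tournaments of Basch, Guibas, and Hershberger [4].$^3$

**Lemma 5.** *Suppose that the numbers and offsets of a tournament are linear functions of $\lambda$, that its height is always at most $H$, and that its initial size and the sizes of all its edits sum to $E$. Then its winners can be maintained, as $\lambda$ increases, in total time $O(EH^2)$.*

**Proof.** Each node stores a winning child and the line offered by that child, including the offset. The *key* of a line is the pair (slope, leaf index), ordered lexicographically. Leaves with infinite numbers offer no line.

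A child *threatens* its parent if it offers a line of smaller key than the parent's. An *event* occurs when a threatening line catches up with the parent's line, and we then make that child the winner. Once all events up to the current $\lambda$ are processed, each winner is the leaf of smallest value, with ties broken by key. Each node stores the time of the next event below it, so an event is found and processed in $O(H)$ time.

Give a threat at a node of height $i$ the weight $H+1-i$, and let $\Phi$ be the total weight of all threats. Each initial or new node adds $O(H)$ to $\Phi$. An edit leaves the heights and threats of the other nodes unchanged.

An event at a node $w$ lowers the key of its line. This removes at least one threat at $w$ and creates none there. The ancestors that inherit their line from $w$ also get smaller keys, and gain no threats. The lowest ancestor that does not inherit this line gains at most one threat, of smaller weight than the one removed. No other threat changes. So each event lowers $\Phi$ by at least one, and there are $O(EH)$ events. ∎

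To select a pivot, let $\lambda^*$ be the zero of the root's line if that line has negative slope, and $\infty$ otherwise. While there is an event no later than $\lambda^*$, process the next one and recompute $\lambda^*$. If $\lambda^*$ is then finite, advance to it and bring in the root's winner. Otherwise, the basis is optimal for all larger $\lambda$. The entering variable has reduced cost zero at $\lambda^*$, so the pivot preserves optimality there.

**Theorem 4.** *For minimum-cost flow in a connected network with $m$ arcs, given an optimal basis for the initial value of $\lambda$, we can select and perform the first $K$ shadow vertex pivots deterministically in time $O((m+K\sqrt m)\log^2m)$.*

**Proof.** We use the structure of [11, Sections 2 and 3]. After expanding the vertices to degree at most three, it partitions the spanning tree at $O(\log m)$ levels. The finest level has $O(\sqrt m)$ clusters, each incident to $O(\sqrt m)$ arcs. Each higher cluster is a union of at most two clusters of the level below, and each cluster has a reference vertex. A pivot changes $O(1)$ clusters per level. The ratio test, the flows, the partition, and the costs of the paths to reference vertices are all handled in $O(\sqrt m)$ time. Those costs are signed sums of arc costs, so we may store them as linear functions of $\lambda$.

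Form a tournament with a node for each ordered pair of clusters on the same level. Its children are the at most four pairs of their subclusters. Below each finest pair $(X,Y)$, place a balanced tree on the nontree arcs from $X$ to $Y$, regarding arcs of $U$ as reversed, with negated cost. The number at a leaf is the cost of the path from the reference vertex of $X$, through the arc, to the reference vertex of $Y$. The offsets extend this path to the reference vertices of the next level. At the root the path is closed, and its cost is the margin of the arc.

This tournament has $O(m)$ nodes and height $O(\log m)$. A pivot replaces only the pairs involving a changed cluster and the balanced trees below the finest of those pairs. This is an edit of size $O(\sqrt m)$, as is the reversal of one arc. Apply Lemma 5. ∎

In particular, take an uncapacitated network in which one source can reach every other vertex and sends one unit to each. Its optimal bases are the shortest path trees. Given the initial tree, Theorem 4 therefore follows a shortest path tree through $K$ arc exchanges in $O((m+K\sqrt m)\log^2m)$ time, for arbitrary linear arc lengths, until a negative cycle appears.

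**Theorem 5.** *Suppose that $A$ and $A^*$ are $h$-quadratic, and let $r=\min(n,m-n)$. Given a tableau that is optimal for the initial value of $\lambda$, we can select and perform the first $K$ shadow vertex pivots in expected time $\tilde O(mr+Khr)$.*

**Proof.** If $r=m-n$, use the transposed structure of Theorem 3. The reduced costs are explicit there, so a scan finds the entering variable.

If $r=n$, use the structure of Theorem 2, storing the entries of $z$ as linear functions of $\lambda$, and apply Lemma 5 to its tournament with $H=O(\log^2m)$. By (3), the initial size and the edits sum to $\tilde O(m+Khn)$ in expectation.

It remains to account for times that are not good, when the height may exceed $H$. Between two edits, the key at each node only decreases, so there are $O(m^2)$ events, each taking $O(m)$ time. With negative weights replaced by zero, $\Phi$ always lies between $0$ and $O(mH)$. Such a time therefore adds at most a fixed polynomial in $m$ to the time and to $\Phi$. Lemma 3, with a large enough $\gamma$, makes its expected contribution $O(1)$. ∎

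## Notes

1. Pribytkova et al. [18] recently improved the number of distinct columns to $O(\Delta k^2)$, which gives $h=O(\Delta)$.
2. Since $\mu\le m$, for fixed $h$ the history tree changes in only $\tilde O(\sqrt m)$ links per pivot, amortized, whatever the density. The larger bound of Theorem 1 comes from computing their difference vectors. We have not been able to avoid that cost.
3. We recall the weighting of threats in Lemma 5 from the analysis of the "kinetic segment tree," known in programming contests and attributed there to Daniel Zhang and Baitian Li. We claim only its application here.
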